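# Minimax Information-Theoretic Generalization Bounds via Sharp Sub-Gaussian Change of Measure Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan and Gündüz bound the probability of a large generalization error, for sub-Gaussian losses, by a function of an $f$-divergence and Hoeffding's term $\zeta$. We replace their bound by the minimax value, for every $f$-divergence, for $\alpha$-mutual information with $\alpha>1$, and for maximal leakage. We determine the optimal substitute for $\zeta$ up to a universal constant for all sample sizes $n$ and all deviations, and up to a factor $1+o(1)$ as $n\to\infty$, however the deviation varies with $n$. At a fixed deviation and information budget, the known $\chi^2$ and maximal leakage bounds improve by factors of order $n^{1/4}$ and $n^{1/2}$, and our leading constants are optimal. The main step identifies the extremal sub-Gaussian laws, which have two atoms for one-sided errors and three for two-sided errors.

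## I. Introduction

A change of measure inequality transfers an estimate of $Q(E)$ to a second probability measure $P$. A basic example comes from the data processing inequality (DPI):
$$d_f\big(P(E)\,\|\,Q(E)\big)\le D_f(P\|Q),\tag{1}$$
where $d_f$ is the $f$-divergence between Bernoulli laws. In learning theory, $P$ is the joint law of a sample and a hypothesis, $Q$ is the product of its marginals, and $E$ is the event that the absolute generalization error is at least $\eta$. For $n$ samples and a $\sigma$-sub-Gaussian loss, the usual input is
$$Q(E)\le\zeta:=2\exp\big(-n\eta^2/(2\sigma^2)\big).\tag{2}$$

Change of measure methods for generalization were developed in [2]–[5]. Liu, Fan and Gündüz [1] unified them through (1), and their main generalization theorem [1, Theorem 4] combines (1) with (2). Zhou, Shiu and Liu [6] extended the method to quantum learning. For classical losses assumed only to be sub-Gaussian, their bounds also rest on $\zeta$.

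Inequality (1) is an equality for Bernoulli laws, so it cannot be improved by itself. This leaves open whether the resulting generalization bounds are optimal. We show that they are not, and we find the optimal ones. Appendix A discusses further related work.

## II. Our Contribution

Our starting point is a second change of measure, applied to the data. Let $\mathcal G$ be the class of random variables $X$ with
$$M(\lambda):=\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.$$
Let $T_n$ be the sum of $n$ independent copies of $X$. For $t>0$ define
$$q_1(n,t):=\sup_{X\in\mathcal G}\mathbb P(T_n\ge nt),\qquad q_2(n,t):=\sup_{X\in\mathcal G}\mathbb P(|T_n|\ge nt)\le 2q_1(n,t).$$
Write $\mathbb P_t,\mathbb E_t$ when each copy is reweighted by $e^{tX}/M(t)$. With $\tau:=t^2/2$ and $m:=M(t)e^{-\tau}\le1$, Cramér's tilting identity reads
$$\mathbb P(T_n\ge nt)=e^{-n\tau}\,m^n\,\mathbb E_t\big[e^{-t(T_n-nt)}\mathbf 1_{\{T_n\ge nt\}}\big].\tag{3}$$
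Bound (2) discards the last two factors. Keeping them gives the following.

**Proposition 1.** *Let $\omega:=e^{-t^2/2}(1-e^{-t^2/4})$. For all $n\ge1$, $t>0$ and $j\in\{1,2\}$,*
$$q_j(n,t)\le j\,e^{-nt^2/2}\min\Big\{1,\frac{2}{\sqrt{n\omega}}\Big\}.\tag{4}$$

*Proof sketch.* If $m$ is not close to $1$, the factor $m^n$ suffices. Otherwise the tilted law must be spread out, and anti-concentration bounds the expectation in (3). The full proof is in Appendix B. ∎

Our other results are as follows.

**Change of measure inequalities.** Theorem 2 identifies the laws that are asymptotically worst in (3). Theorem 3 gives the exact asymptotics of $q_1$ and $q_2$, and shows that (4) always has the right order.

**Applications.** Theorem 4 and Corollary 5 show that replacing $\zeta$ by $q_2$ in the DPI bound gives the minimax probability of a large generalization error, at every $n$.

**Notation.** Logarithms are natural, $\bar\Phi$ is the standard normal tail, and $\sim$ means that a ratio tends to $1$. We write $\varepsilon:=e^{-\tau}$ and $b(x):=x/(1-e^{-x})$, with $b(0)=1$.

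## III. Information Measures

**Definition 1.** Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0+)$. For $P\ll Q$, put $D_f(P\|Q):=\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$. For $q\in(0,1]$ and $d\ge0$, put
$$\Psi_f(q,d):=\sup\{p\in[q,1]:d_f(p\|q)\le d\}.$$

The map $q\mapsto d_f(p\|q)$ is convex, nonnegative and zero at $p$. Hence it is nonincreasing on $(0,p]$, and $\Psi_f$ is nondecreasing in $q$.

The generators $[x-\gamma]_+$ with $\gamma\ge1$, $x^2-1$, and $(x^\beta-1)/(\beta-1)$ with $\beta>1$ give the divergences $E_\gamma$, $\chi^2$ and $\mathcal H_\beta$.

**Definition 2.** For $\alpha>1$, Sibson's $\alpha$-mutual information is
$$I_\alpha(S,W):=\inf_{Q_W}\frac1{\alpha-1}\log\big(1+(\alpha-1)\mathcal H_\alpha(P_{SW}\|P_SQ_W)\big).$$
Maximal leakage is $\mathcal L(S\to W):=\inf_{Q_W}\log\operatorname{ess\,sup}\,\mathrm dP_{SW}/\mathrm d(P_SQ_W)$.

## IV. Change of Measure Inequalities

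Say that $X\in\mathcal G$ *touches at* $\lambda$ if $M(\lambda)=e^{\lambda^2/2}$. In that case $\lambda$ minimizes $\lambda^2/2-\log M(\lambda)$, so
$$\mathbb E_\lambda X=\lambda,\qquad \operatorname{Var}_\lambda X\le1.\tag{5}$$
Every $X\in\mathcal G$ touches at $0$. One that touches at $t>0$ is nonconstant. Its *span* is the largest $h$ such that $X$ lies in a translate of $h\mathbb Z$, or $0$ if there is no such $h$.

Fix $t>0$, and let $u,H>0$ solve
$$u\tanh u=\frac{t^2}4,\qquad H\coth\frac H2=\frac{t^2}{1-e^{-t^2/2}}.$$
Set
$$h_1:=\frac{4u}t,\quad v_1:=\frac{2u}{\sinh2u},\quad h_2:=\frac Ht,\quad v_2:=H\coth H-t^2,\quad K_j(t):=\frac{b(th_j)}{\sqrt{v_j}}.$$
We use two laws:

- $Y_1$ equals $(t+h_1)/2$ with probability $\rho_1:=1/(1+e^{2u})$, and $(t-h_1)/2$ otherwise.
- $Y_2$ equals each of $\pm h_2$ with probability $\rho_2/2$, and $0$ otherwise, where $\rho_2:=(e^\tau-1)/(\cosh H-1)$.

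Appendix C checks that $Y_j\in\mathcal G$ touches at $t$, with span $h_j$ and $\operatorname{Var}_tY_j=v_j$.

**Theorem 2.** *Let $X\in\mathcal G$ and $t>0$.*

*(a) If $X$ touches at $t$, then $\operatorname{Var}_tX\ge v_1$ and its span is at most $h_1$.*

*(b) If $X$ touches at both $t$ and $-t$, then $\operatorname{Var}_{\pm t}X\ge v_2$ and its span is at most $h_2$.*

*(c) $K_1(t)\le2K_2(t)$.*

**Theorem 3.** *(a) If $n\to\infty$ and $t=t_n$ is bounded, then*
$$q_2(n,t)\sim2K_2(t)\,\bar\Phi(t\sqrt n).$$
*If also $t\sqrt n$ is bounded away from $0$, then $q_1(n,t)\sim K_1(t)\,\bar\Phi(t\sqrt n)$.*

*(b) Let $\Pi(\mu):=\max_{k\ge0}e^{-\mu}\mu^k/k!$. As $t\to\infty$, uniformly in $n\ge1$,*
$$q_j(n,t)\sim j\,e^{-nt^2/2}\,\Pi\big(ne^{-t^2/2}\big).$$

*(c) For all $n$ and $t$, the two sides of (4) are within a universal constant factor of each other.*

The proofs are in Appendices D and E.

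### A. Discussions

For a fixed law, the Bahadur–Rao prefactor [7] increases with the span and decreases with the tilted variance. Theorem 2 shows that one law is extremal in both respects. Part (c) shows that a law favoring one tail cannot beat $Y_2$ on the two tails together.

Both $K_j(t)$ tend to $1$ as $t\to0$, so Gaussian losses are asymptotically worst for small deviations. For fixed $t$ they are not: for example, $K_2(1)\approx2.26$. By Theorem 3(b), no bound $C\bar\Phi(t\sqrt n)$ with a universal $C$ holds on $\mathcal G$.

## V. Generalization Error Bounds

### A. Generalization Error Bounds via $f$-Divergence

A *learning problem* consists of a law $P_Z$, a loss $\ell$, and an algorithm $P_{W|S}$ acting on $S=(Z_1,\dots,Z_n)\sim P_Z^n$. We assume $P_{SW}\ll P_SP_W$ and $(\ell(w,Z)-\mathbb E\ell(w,Z))/\sigma\in\mathcal G$ for every $w$. Define
$$\mathrm{gen}(s,w):=\mathbb E\ell(w,Z)-\frac1n\sum_{i=1}^n\ell(w,z_i).$$
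In this section $t=\eta/\sigma$ and $q_j=q_j(n,t)$.

**Theorem 4.** *For all $f$, $n\ge1$, $\eta>0$ and $d\ge0$,*
$$\sup\mathbb P\big(|\mathrm{gen}(S,W)|\ge\eta\big)=\Psi_f(q_2,d),$$
*where the supremum is over learning problems with $D_f(P_{SW}\|P_SP_W)\le d$. For the event $\{\mathrm{gen}(S,W)\ge\eta\}$, the same holds with $q_1$. In particular, every learning problem satisfies*
$$\mathbb P\big(|\mathrm{gen}(S,W)|\ge\eta\big)\le\Psi_f\Big(\min\Big\{1,\zeta,\frac{2\zeta}{\sqrt{n\omega}}\Big\},\,D_f(P_{SW}\|P_SP_W)\Big).$$

### B. Generalization Error Bounds via Maximal Leakage and $\alpha$-Mutual Information

**Corollary 5.** *Under the constraint $\mathcal L(S\to W)\le d$, the supremum in Theorem 4 is $\min\{1,e^dq_2\}$. Under $I_\alpha(S,W)\le d$, it is $\Psi_f\big(q_2,(e^{(\alpha-1)d}-1)/(\alpha-1)\big)$, where $f$ generates $\mathcal H_\alpha$.*

Both results are proved in Appendix F. For fixed $t$, Theorem 3 gives
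$$q_2\sim\kappa_n\zeta,\qquad \kappa_n:=\frac{K_2(t)}{t\sqrt{2\pi n}}.$$
Solving $d_f(p\|q_2)\le d$ yields Table I.

**Table I.** Comparison for fixed $t,d>0$ as $n\to\infty$. Probabilities are capped at $1$.

| Measure | Bound in [1] | Minimax value | Asymptotic ratio |
|---|---|---|---|
| $E_\gamma$ | $d+\gamma\zeta$ | $d+\gamma q_2$ | $\kappa_n$, in the second term |
| $\chi^2$ | $\zeta+\sqrt{\zeta(1-\zeta)d}$ | $q_2+\sqrt{q_2(1-q_2)d}$ | $\kappa_n^{1/2}$ |
| $\mathcal H_\beta$ | $\sim((\beta-1)d)^{1/\beta}\zeta^{1-1/\beta}$ | $\sim((\beta-1)d)^{1/\beta}q_2^{1-1/\beta}$ | $\kappa_n^{1-1/\beta}$ |
| $\mathcal L$ | $e^d\zeta$ | $e^dq_2$ | $\kappa_n$ |

Thus a given guarantee tolerates $\frac12\log n+O(1)$ more nats of leakage than the bounds of [1], [2] allow, and no more.

## VI. Concluding Remarks and Limitations

Theorems 3 and 4 determine what a divergence budget and a sub-Gaussian parameter imply about the tail of the generalization error.

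We have no closed form for $q_j$ at finite $n$. The constant $2$ in (4) is not optimized, and (4) improves on (2) only when $n\omega>4$. For a fixed positive KL, Hellinger or $E_\gamma$ budget, the improvement affects only lower-order terms. Our lower bounds use specially constructed algorithms, and a particular algorithm may generalize much better.

## Appendix A. More on Related Work

**Missing factors.** A prefactor of order $n^{-1/2}$ is classical for a fixed law [7]. Uniform refinements of Hoeffding's inequality are known for bounded summands [8]–[10] and under Bernstein's condition [11]. The case $t\to0$ of Theorem 3 is a moderate deviation estimate of this classical kind. Zhang's comparison for $\mathcal G$ [12] is sharp in convex order, but it scales the Gaussian by $\sqrt{\pi/2}$ and so changes the tail exponent. To our knowledge, the span bounds and the resulting worst-case constants over $\mathcal G$ are new.

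**Borrowed tools.** The law $Y_1$ is the equality case of the Kearns–Saul inequality [13], and the variance proxy of $Y_2$ is studied in [14]. Our variance bounds use the standard Chebyshev system argument [15]. The Jensen step in Appendix B follows Fourier proofs of the Kolmogorov–Rogozin inequality [16]. Combining a Bernoulli decomposition with an antichain bound, as in Appendix E, follows [19]. The upper bound in Theorem 4 is the DPI argument of [1], [6], applied with $q_j$.

## Appendix B. Proof of Proposition 1

Let $X'$ be an independent copy of $X$. Put $V:=t(X-X')$ and $\Gamma:=\tanh^2(V/2)$. Let $a$ be the mean of $\Gamma$ when both variables are tilted by $t$, and $a_0$ its mean when only $X$ is tilted.

**Anti-concentration.** We claim that, if $a>0$,
$$\mathbb E_te^{-t|T_n-nt|}\le0.47\sqrt{2/(na)}.\tag{6}$$
Let $C$ be standard Cauchy, so that $e^{-|x|}=\mathbb Ee^{iCx}$. Let $\nu$ be the doubly tilted law of $V$, reweighted by $\Gamma/a$, and put $r(y):=\frac{na}2\coth^2(y/2)$. By Jensen's inequality,
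$$|\mathbb E_te^{istX}|^n\le e^{-\frac n2\mathbb E_t(1-\cos sV)}\le\int e^{-r(y)(1-\cos sy)}\,\nu(\mathrm dy).$$
The density of $Cy$ modulo $2\pi$ is
$$\frac{\sinh|y|}{2\pi(\cosh y-\cos\theta)}\le\frac{\coth(|y|/2)}{2\pi}.$$
Also, $\frac1{2\pi}\int_0^{2\pi}e^{-r(1-\cos\theta)}\mathrm d\theta\le0.47/\sqrt r$ for all $r>0$ [17, Theorem 1]. Setting $s=C$ and averaging proves (6).

**Lower bound on $a$.** Let $\Delta:=-\log m$, and suppose first that $\Delta\le t^2/80$. Symmetrizing in $X,X'$ gives
$$1-a_0=\frac{\mathbb E[e^{t(X+X')/2}\operatorname{sech}(V/2)]}{M(t)}\le\frac{M(t/2)^2}{M(t)}\le e^{-0.95t^2/4}.$$
Hence $a_0\ge0.95(1-e^{-t^2/4})$ and $t\sqrt{(1-a_0)/a_0}\le2/\sqrt{0.95}<2.06$.

Write $\mathbb E'$ for expectation with only $X$ tilted. Since $X'$ is centered with variance at most $1$, we have $|\mathbb E'[\Gamma X']|\le\sqrt{a_0(1-a_0)}$. Jensen's inequality with weight $\Gamma/a_0$ gives
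$$a=\frac{\mathbb E'[\Gamma e^{tX'}]}{M(t)}\ge\varepsilon a_0e^{-2.06}\ge0.12\,\omega.$$
By (6), the expectation in (3) is at most $2/\sqrt{n\omega}$.

If instead $\Delta>t^2/80\ge\omega/20$, then $e^{-x}\le(2ex)^{-1/2}$ gives $m^n\le\sqrt{10/(en\omega)}<2/\sqrt{n\omega}$. The last two factors in (3) are each at most $1$, so (4) follows. ∎

## Appendix C. The Laws $Y_1$ and $Y_2$

Put $A:=2b(\tau)=H\coth(H/2)$, $B:=\varepsilon A=A-2\tau$, and $L(x):=\coth x-1/x$. Then $A-2=\tau+\tau L(\tau/2)$. We use the elementary bounds
$$\tfrac13\tanh x<L(x)\le x/3\qquad(x>0).\tag{7}$$
Both follow by clearing denominators and comparing Taylor coefficients. The first is $y(2+\cosh y)>3\sinh y$ with $y=2x$.

Since $h_1\tanh u=t$, the variable $Y_1$ is centered. It has $M(t)=e^\tau$, and tilting by $t$ exchanges its two masses. So its tilted mean is $t$ and its tilted variance is $v_1$. Moreover,
$$h_1^2=t^2+4v_1=4u\coth u>4.\tag{8}$$

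For $Y_2$, the inequalities $x\coth x<b(x)$ and $A-2\le H^2/6$ give
$$H>2\tau,\qquad h_2^2\ge3+3L(\tau/2).\tag{9}$$
Thus $\cosh H\ge\max\{e^{2\tau}/2,\,1+3\tau\}>e^\tau$, so $\rho_2<1$. From $M(\lambda)=1+\rho_2(\cosh h_2\lambda-1)$ we get $M(t)=e^\tau$, tilted mean $t$, and
$$\operatorname{Var}_tY_2=v_2=B-\frac H{\sinh H},\qquad\operatorname{Var}Y_2=\frac{He^\tau}{\sinh H}.\tag{10}$$

We count zeros with multiplicity. For $Y_1$, the function $(\log M)'''$ has one real zero. For $Y_2$ it has at most three: it is a positive multiple of $\sinh y\,(\beta^2-2-\beta\cosh y)$, where $y=h_2\lambda$ and $\beta=1/\rho_2-1$.

By Rolle's theorem, $\lambda^2/2-\log M(\lambda)$ has at most four zeros for $Y_1$ and six for $Y_2$. The double zeros at $0,t$, respectively $0,\pm t$, exhaust them. The function is positive at infinity, so $Y_j\in\mathcal G$ and $v_j<1$. By (5) and (10),
$$\sinh H/H\ge e^\tau.\tag{11}$$
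Finally, differentiating the equation for $H$ gives
$$\frac{\mathrm d\log h_2}{\mathrm d\log t}=\frac{1-v_2}{1-H/\sinh H}>0,\tag{12}$$
which tends to $1$ as $t\to\infty$.

## Appendix D. Proof of Theorem 2

Recall that a nonzero function $\sum_ip_i(x)e^{\lambda_ix}$, with distinct real $\lambda_i$ and real polynomials $p_i$ of degree less than $k_i$, has at most $\sum_ik_i-1$ real zeros, counted with multiplicity [15].

### A. The variances

Let $\mathcal V$ be spanned by $e^{\lambda x}$ and $xe^{\lambda x}$, where $\lambda\in\{0,t\}$ for $j=1$ and $\lambda\in\{0,\pm t\}$ for $j=2$. By (5), $X$ and $Y_j$ have equal expectations on $\mathcal V$.

By the zero bound, Hermite interpolation provides $g\in\mathcal V$ such that $x^2e^{tx}-g(x)$ has a double zero at each atom of $Y_j$. This difference has no further zeros and is positive at $+\infty$, so it is nonnegative. Hence $\mathbb EX^2e^{tX}\ge\mathbb EY_j^2e^{tY_j}$, that is, $\operatorname{Var}_tX\ge v_j$. For $-t$, apply this to $-X$.

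### B. The span in (a)

Suppose the span exceeds $2r:=h_1$. Then some interval $(a-r,a+r)$ with $0<|a-t/2|\le r$ carries no mass. The law of $t-X$ under $\mathbb P_t$ also lies in $\mathcal G$ and touches at $t$, so we may assume $a>t/2$.

Put $\delta:=\sqrt{r^2-1}$. By (8), $0<\delta\le t/2$. Define
$$\Omega(\lambda):=\mathbb E\big[((X-a)^2-r^2)e^{\lambda(X-a)}\big],\qquad\Omega_G(\lambda):=e^{\lambda^2/2-a\lambda}\big((a-\lambda)^2-\delta^2\big).$$
The function $\Omega$ is nonnegative and log-convex. The nonnegative function $D(\lambda):=e^{-a\lambda}(e^{\lambda^2/2}-M(\lambda))$ satisfies $D''-r^2D=\Omega_G-\Omega$.

Since $D$ vanishes at $0$ and $t$, we have $0\le\Omega\le\Omega_G$ there. In particular $|a-t|\ge\delta$. Since $X$ is not Gaussian and $D$ is analytic, $D$ has a positive local maximum at some $\lambda_*\in(0,t)$. At that point $\Omega>\Omega_G$.

*Case $a\ge t+\delta$.* Log-convexity gives
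$$0<\Omega_G(\lambda_*)<\Omega_G(0)^{1-\lambda_*/t}\,\Omega_G(t)^{\lambda_*/t}.$$
So $\Omega_G>0$ on $[0,t]$, and the second divided difference of $\log\Omega_G$ at $0,\lambda_*,t$ is positive.

Twice this divided difference is an average of $(\log\Omega_G)''$ over a law on $[0,t]$ with mean $(\lambda_*+t)/3$, by the Hermite–Genocchi formula. Since $(\log\Omega_G)''\le1-2/(a-\lambda)^2$, Jensen's inequality forces $a-t/3>\sqrt2$.

However, $t+\delta\le a\le t/2+r$ gives $\delta\le t/2\le r-\delta$, and so $\delta\le1/\sqrt3$. By convexity in $\delta$,
$$a-\frac t3\le r+\frac t6\le\frac{4\sqrt{1+\delta^2}-\delta}3\le\max\Big\{\frac43,\frac7{3\sqrt3}\Big\}<\sqrt2,$$
a contradiction.

*Case $a\le t-\delta$.* Put $c:=t(a-t/2)/2>0$. For $|y|\ge r$, convexity gives $e^{-ty}\ge\cosh2u-(y/r)\sinh2u$. Take $y=X-a$ and apply $\mathbb E_t$. This yields $e^{2c}\ge1+2c/v_1$, so
$$v_1\ge\frac{2c}{e^{2c}-1}>1-c.$$
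But $c\le\frac t2(\frac t2-\delta)\le\frac{t^2}4-\delta^2=1-v_1$, a contradiction.

### C. The span in (b)

Suppose the span is $h>h_2$. Replacing $X$ by $-X$ if needed, assume $X\in a+h\mathbb Z$ with $0\le a\le h/2$. Since $|X|\ge a$, (5) gives $a\le1$. Put $c:=ta$.

**Step 1: $c<3\tau/2$.** Suppose instead that $a\ge3t/4$. Then $t\le4/3$. Put $r:=h/2$ and $\delta:=r-a$. Part (a) gives $r^2\le1+t^2/4<2$. Since $\tanh x\ge3x/4$ on $[0,1]$, (7) and (9) give $4r^2-3\ge3t^2/16$.

The variable $U:=X+\delta$ is an odd multiple of $r$. Therefore
$$\Omega(\lambda):=\mathbb E\big[(U^2-r^2)(U^2-9r^2)e^{\lambda U}\big]$$
is nonnegative and log-convex. For a standard Gaussian in place of $X$, the same expression is
$$\Omega_G(\lambda)=e^{\lambda^2/2+\lambda\delta}(w^2-s_-)(w^2-s_+),$$
where $w:=\lambda+\delta$ and $s_\pm:=5r^2-3\pm\sqrt{(4r^2-3)(4r^2-2)}$.

We have $s_-s_+=9r^4-10r^2+3>0$, so $0<s_-\le r^2<2$. For $|\lambda|\le t$,
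$$|w|\le r+t/4\le r+\sqrt{(4r^2-3)/3}\le\sqrt{s_+}.$$
The last step follows by squaring and using $4r^2/3\le4r^2-2$. Within $[-t,t]$, the function $\Omega_G$ is therefore positive exactly where $w^2<s_-$. There $(\log\Omega_G)''\le1-2/s_-<0$. It follows that $\{\lambda\in[-t,t]:\Omega_G>\Omega\}$ is an interval.

Now let $D:=e^{\lambda\delta}(e^{\lambda^2/2}-M)$ and $N:=D''-r^2D$, so that $\Omega_G-\Omega=N''-9r^2N$. As in part (a), $N\ge0$ at $-t,0,t$, and $N$ is negative somewhere in each of $(-t,0)$ and $(0,t)$.

At the minimum of $N$ on each of these intervals, $\Omega_G>\Omega$. Between the two minima, $N$ has a nonnegative maximum, where $\Omega_G\le\Omega$. This contradicts the interval property.

**Step 2: a stronger bound on $c$.** Put $Y:=t(X-a)$. Almost surely $Y=0$ or $|Y|>H$. By (5),
$$\mathbb EY=-c,\qquad\mathbb Ee^{\pm Y}=e^{\tau\mp c},\qquad\mathbb EYe^Y=e^{\tau-c}(2\tau-c),$$
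$$\mathbb EY^2\le2\tau+c^2,\qquad\mathbb EY^2e^Y\le e^{\tau-c}\big(2\tau+(2\tau-c)^2\big).$$
The function
$$y^2(e^y+1)-Ay(e^y-1)=y(e^y-1)\big(y\coth(y/2)-A\big)$$
is nonnegative on the support of $Y$. Take expectations, put $z:=c-\tau$, and divide by $1+e^{-z}$. This gives
$$z^2-Bz\tanh(z/2)\ge\tau^2L(\tau/2).$$

By Step 1, $|z|\le\tau$. Hence
$$Bz\tanh(z/2)\ge Bz^2\tanh(\tau/2)/\tau=z^2\big(1-\tanh(\tau/2)\big).$$
Together with (7), this gives
$$z^2\ge\tau^2L(\tau/2)\coth(\tau/2)>\tau^2/3.$$
Since $z<\tau/2$, we conclude that $c<\tau/2$. Define
$$\chi:=\frac\tau2\big(1-L(\tau/2)\coth(\tau/2)\big)=1-\frac{A-2}{e^\tau-1}<1.$$
Then $c(2\tau-c)=\tau^2-z^2\le2\tau\chi$, and therefore
$$3c/4\le\chi<1.\tag{13}$$

**Step 3: the contradiction.** Let $\theta:=(A-2)/(\sinh H/H-1)$. By (11), $\theta\le1-\chi$. The function
$$g(y):=y(e^y-1)-A(\cosh y-1)-(A+\theta)(\sinh y-y)$$
vanishes at $\pm H$ and doubly at $0$. It has at most four zeros and is positive at $+\infty$, so it is positive for $|y|>H$. As $Y$ is nonconstant, $\mathbb Eg(Y)>0$.

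On the other hand, put $R(c):=\sinh c-ce^{-c}-2(e^{-c}-1+c)$. Using $2-B=(1+\chi)(1-\varepsilon)$, we obtain
$$\begin{aligned}\varepsilon\,\mathbb Eg(Y)&=\varepsilon c-ce^{-c}-B(e^{-c}-1+c)+\theta(\sinh c-\varepsilon c)\\&\le\big[R(c)-\chi(\sinh c-c)\big]+(1-\varepsilon)\big[c-(1+\chi)(1-e^{-c})\big].\end{aligned}$$
By (13), $c<4/3$. Hence $b(c)\le1+c/2+c^2/12\le1+\chi$, and the second bracket is nonpositive.

For the first bracket, $R(0)=R'(0)=0$ and $R''(c)=\sinh c-ce^{-c}\le\sinh c-c+c^2$. Integrating twice,
$$R(c)\le\Big(\sinh c-c-\frac{c^3}6\Big)+\frac{c^4}{12}\le\Big(\frac{c^2}{20}+\frac c2\Big)(\sinh c-c)\le\chi(\sinh c-c).$$
Thus $\mathbb Eg(Y)\le0$, a contradiction.

### D. Part (c)

Part (a) applied to $Y_2$ gives $v_2\ge v_1$. So $h_2^2\ge\mathbb E_tY_2^2\ge t^2+v_1$. Also $h_2^2\ge3\ge3v_1$. Adding these and using (8) gives $h_1\le\sqrt2h_2$. Since $b$ increases and $b(x)/x$ decreases, $b(th_1)\le\sqrt2\,b(th_2)$.

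Next, $\tau=2u\tanh u\ge\log\cosh2u$. Indeed, with $y=\tanh u\le u$, the derivative of the difference in $u$ is at least $2y(2-y^2)-4y/(1+y^2)\ge0$. Hence
$$v_1=\frac\tau{\cosh2u-1}\ge\frac B2\ge\frac{v_2}2.$$
The two estimates give $K_1\le2K_2$. ∎

## Appendix E. Proof of Theorem 3

It suffices to argue along subsequences. Every sequence in $\mathcal G$ has a subsequence converging in law to some $X\in\mathcal G$, with the moment generating functions converging locally uniformly on $\mathbb C$.

### A. Upper bounds for bounded $t$

Let $t=t_n\to t_*$, let the laws of the summands converge to that of $X$, and put $x:=t\sqrt n$.

If $x$ has a finite limit, then $K_j(t)\to1$. Lyapunov's theorem gives a centered normal limit for $T_n/\sqrt n$, with variance at most $1$. This proves the upper bounds when $\lim x>0$. When $x\to0$, use $q_2\le1$.

Now let $x\to\infty$, so that $\bar\Phi(x)\sim e^{-n\tau}/(t\sqrt{2\pi n})$. By (3), the upper tail is $o(\bar\Phi(x))$ in two cases:

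- If $t_*>0$ and $X$ does not touch at $t_*$, then $m^n$ decays exponentially in $n$.
- If $t_*=0$ and $\operatorname{Var}X<1$, then $m^n=\exp(-(1-\operatorname{Var}X+o(1))x^2/2)$.

In the remaining cases $v:=\operatorname{Var}_{t_*}X>0$. Fix $h$ larger than the span of $X$. Graham and Vaaler [18] construct a continuous integrable function $g(y)\ge e^{-ty}\mathbf 1_{\{y\ge0\}}$ with $\int g=h/(1-e^{-th})$, whose transform $\int g(y)e^{-isy}\mathrm dy$ vanishes for $|s|>2\pi/h$.

Let $\varphi_n$ be the tilted characteristic function of one summand. By Fourier inversion, the expectation in (3) is at most
$$\frac{b(th)}{2\pi t}\int_{|s|\le2\pi/h}|\varphi_n(s)|^n\,\mathrm ds\sim\frac{b(th)}{t\sqrt{2\pi nv}}.$$
To justify the asymptotics, note that for large $n$ we have $|\varphi_n(s)|\le e^{-vs^2/4}$ in a fixed neighborhood of $0$. On the rest of the range, $|\varphi_n|$ is bounded away from $1$ by the choice of $h$. Dominated convergence applies after rescaling $s$ by $\sqrt n$.

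If $t_*=0$, then $v=1$ and $b(th)\to1$, as required. If $t_*>0$, let $h$ decrease to the span and apply Theorem 2. The upper limit of $\mathbb P(T_n\ge nt)/\bar\Phi(x)$ is at most $K_1(t_*)$, and at most $K_2(t_*)$ if $X$ touches at both $\pm t_*$.

Apply the same argument to the lower tail. The two-sided upper limit is then at most $\max\{K_1,2K_2\}=2K_2$.

### B. Upper bounds as $t\to\infty$

All estimates here are uniform in $n$ and $X$. If $m\le1/2$, then $m^n\le e^{-n\varepsilon}\le\Pi(n\varepsilon)$, which suffices. Assume $m>1/2$. Then
$$\mathbb P_t(X\le3t/4)\le e^{3t^2/16}M(3t/4)/M(t)\le2e^{-t^2/32},$$
$$p:=\mathbb P_t(X\le t/2)\ge\varepsilon\,\mathbb E\big[(1+tX)\mathbf 1_{\{X\le t/2\}}\big]\ge(1-o(1))\varepsilon.$$
The last step uses Cauchy–Schwarz and $\mathbb P(X>t/2)\le e^{-t^2/8}$.

Under $\mathbb P_t$, write the summands as $\xi_iU_i+(1-\xi_i)V_i$ with all variables independent. Here $\xi_i$ is Bernoulli$(p)$, and $U_i,V_i$ have the conditional laws given $X\le t/2$ and $X>t/2$. Call $i$ *good* if $V_i>3t/4$, and let $N$ count the good indices.

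Condition on everything except the good $\xi_i$. Their configurations that put $T_n$ in a given interval of length $t/4$ form an antichain in $\{0,1\}^N$. Every antichain satisfies $\sum_\xi\binom N{|\xi|}^{-1}\le1$ [20]. So its probability is at most
$$\max_k\binom Nkp^k(1-p)^{N-k}=(1+o(1))\,\Pi(Np).$$
This is uniform in $N$ because $p\to0$: use the Poisson limit when $Np$ is bounded and the local normal limit when $Np\to\infty$. Summing over consecutive intervals, with weights $e^{-it^2/4}$ for $i\ge0$, bounds the expectation in (3) by $(1+o(1))\,\mathbb E\,\Pi(Np)$.

Each index is bad with probability $\rho=o(1)$. For fixed $\delta>0$,
$$\mathbb P\big(N<(1-\delta)n\big)\le(2\rho^\delta)^n=o(e^{-n})=o(\Pi(n\varepsilon)).$$
The function $\Pi$ is positive, continuous and nonincreasing, with $\Pi(\mu)\sim(2\pi\mu)^{-1/2}$ at infinity. Hence $\Pi((1-\delta)\mu)/\Pi(\mu)\to1$ uniformly in $\mu$ as $\delta\to0$. This proves the upper bound in (b).

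### C. Lower bounds

If $t\to0$, take $X$ Gaussian. Otherwise, either $t\to t_*\in(0,\infty)$ with $n\to\infty$, or $t\to\infty$.

We use $Y_2$ with a nearby parameter $t'$, chosen to put $nt$ on the lattice:
$$h':=h_2(t')=\frac{nt}{\lceil nt/h_2(t)\rceil}.$$
Since $h_2(t)>t$,
$$0\le\log\frac{h_2(t)}{h'}\le\min\Big\{\frac{h_2(t)}{nt},\,\log\frac{h_2(t)}t\Big\}.$$
As $t\to\infty$, (9) gives $1-t/h_2(t)=1-(1-\varepsilon)\coth(H/2)\sim\varepsilon$. By (12), $t'$ therefore exists eventually, and $|t-t'|=O(t/n)$. When $t\to\infty$ we also have $|t-t'|=O(t\varepsilon)$, so $e^{-t'^2/2}\sim\varepsilon$.

Write the summands as $h'(1-J_i)$ with $J_i\in\{0,1,2\}$. Put $k:=n(1-t/h')=\lfloor n(1-t/h_2(t))\rfloor$. Since $t'^2/2-tt'\ge-\tau$, tilting by $t'$ gives
$$\mathbb P(T_n\ge nt)\ge e^{-n\tau}\sum_{l\ge0}e^{-lt'h'}\,\mathbb P_{t'}\Big(\sum_iJ_i=k-l\Big).\tag{14}$$
Here $\mathbb E_{t'}J_1=1-t'/h'$, so $k-n\mathbb E_{t'}J_1=O(1)$.

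Let $\pi_l:=\mathbb P_{t'}(J_1=l)$. When $t\to\infty$, we have $\pi_2=e^{-2t'h'}\pi_0=O(\varepsilon^4)$ and hence $\pi_1\sim\varepsilon$. In both regimes $\operatorname{Var}_{t'}J_1$ is comparable to $\pi_0\pi_1$, and
$$|\mathbb E_{t'}e^{isJ_1}|^2\le1-2\pi_0\pi_1(1-\cos s).$$
Suppose $n\operatorname{Var}_{t'}J_1\to\infty$. Fourier inversion, the central limit theorem and dominated convergence then give, for each fixed $l$,
$$\mathbb P_{t'}\Big(\sum_iJ_i=k-l\Big)\sim(2\pi n\operatorname{Var}_{t'}J_1)^{-1/2}.$$

There are three cases.

- If $t\to t_*$, then $\operatorname{Var}_{t'}J_1\sim v_2/h_2^2$. Summing over $l$ in (14) gives at least $(1-o(1))K_2(t)\bar\Phi(t\sqrt n)$.
- If $t\to\infty$ and $n\varepsilon\to\infty$, the term $l=0$ gives $(1-o(1))e^{-n\tau}\Pi(n\varepsilon)$.
- If $t\to\infty$ and $n\varepsilon\to\mu<\infty$, then $\sum_iJ_i$ converges to Poisson$(\mu)$, and $k$ is eventually a mode of that law. The term $l=0$ gives the same bound.

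Since $Y_2$ is symmetric, its two-sided tail is twice its upper tail.

It remains to treat $q_1$ when $t\to t_*\in(0,\infty)$. Use $Y_1$ with a parameter $t'$ for which $n(t/h_1(t')+\rho_1(t'))$ is an integer, so that $nt$ is on the lattice. By (8), both terms in the parentheses have strictly negative derivative in $t'$. Hence we can take $|t'-t|=O(1/n)$. The same tilting and local limit argument gives $(1-o(1))K_1(t)\bar\Phi(t\sqrt n)$.

### D. Part (c)

Choose a large absolute constant $t_0$. For $t\ge t_0$, use (b), together with $\omega\asymp\varepsilon$ and $\Pi(\mu)\asymp\min\{1,\mu^{-1/2}\}$. For $t\le t_0$, take $X$ Gaussian and use $\omega\asymp t^2$ and $\bar\Phi(x)\asymp e^{-x^2/2}\min\{1,1/x\}$. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 5

Let $E$ be the error event, and let $q$ be the corresponding $q_j$.

**Upper bounds.** For each fixed $w$, the event has probability at most $q$. Hence $(P_SQ_W)(E)\le q$ for every $Q_W$. If $p:=P_{SW}(E)>q$, then (1) and monotonicity give
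$$d_f(p\|q)\le D_f(P_{SW}\|P_SQ_W).$$
Taking $Q_W=P_W$ gives the upper bound in Theorem 4. Taking the infimum over $Q_W$ gives the one for $I_\alpha$. Definition 2 gives $p\le e^{\mathcal L(S\to W)}q$ directly. The explicit bound follows from Proposition 1.

**Lower bounds.** Choose $X\in\mathcal G$ whose tail probability $q_X\in(0,q]$ is close to $q$. A constant algorithm with loss distributed as $-\sigma X$ attains $q_X$ with zero information. So it suffices to approach any $p\in(q,1]$ with $d_f(p\|q)\le d$.

Let $Z$ be uniform on $\{1,\dots,k\}\times(\mathbb R/\mathbb Z)$, and choose $g$ so that $g(Z)$ has the law of $X$. The hypotheses are the measure-preserving maps
$$w(i,y)=(\pi(i),\,y+\theta_i),$$
where $\pi$ is a permutation and $\theta\in(\mathbb R/\mathbb Z)^k$. Let $R$ be the uniform law on these maps. The loss $\ell(w,z):=-\sigma g(w(z))$ is $\sigma$-sub-Gaussian for every $w$, and $\mathrm{gen}(s,w)=\frac\sigma n\sum_ig(w(z_i))$.

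Let $C$ be the set of samples whose first coordinates are distinct. For $s\in C$ and $w\sim R$, the vector $w(s):=(w(z_i))_{i\le n}$ has law $P_S(\cdot\mid C)$. So $\tilde q:=R\{w:(s,w)\in E\}$ does not depend on $s\in C$. As $k\to\infty$, we have $P_S(C)\to1$ and $\tilde q\to q_X$.

Take $k$ large enough that $0<\tilde q<p$, and put $\tilde p:=p\min\{1,\tilde q/q\}$. Then $d_f(\tilde p\|\tilde q)\le d_f(p\|q)$. For $\tilde q\ge q$ this is monotonicity. For $\tilde q<q$ it is the DPI for the channel that keeps a $1$ with probability $\tilde q/q$ and otherwise outputs $0$.

Define the algorithm by
$$\frac{\mathrm dP_{W|S=s}}{\mathrm dR}(w):=\begin{cases}\tilde p/\tilde q,&s\in C,\ (s,w)\in E,\\(1-\tilde p)/(1-\tilde q),&s\in C,\ (s,w)\notin E,\\1,&s\notin C.\end{cases}$$
This density depends only on $w(s)$, and each $w$ preserves $P_S$. Its $P_S$-average is therefore constant in $w$, so $P_W=R$. Consequently
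$$D_f(P_{SW}\|P_SP_W)=P_S(C)\,d_f(\tilde p\|\tilde q)\le d,\qquad P_{SW}(E)\ge P_S(C)\,\tilde p.$$
Letting $k\to\infty$ and then $q_X\to q$ proves Theorem 4.

The same construction gives the lower bound for $I_\alpha$, by taking $Q_W=R$ in Definition 2. It also satisfies $\mathcal L(S\to W)\le\log(\tilde p/\tilde q)\le\log(p/q)$. Taking $p=\min\{1,e^dq\}$ completes the proof of Corollary 5. ∎
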